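# More Scenarios Can Hurt: Repeated Two-stage Lot-sizing with Bounded Number of Setups in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing, Stochastic Optimization, Sample Average Approximation, Rolling Horizon, Heavy Traffic.

**Abstract:** De Saint Germain, Leclère and Meunier plan a production line with a bounded number of setups by solving, every week, a two-stage approximation with $m$ sampled scenarios. We ask how the cost of the resulting policy depends on $m$. We consider i.i.d. demands that are bounded and bounded away from zero, a load $1-\varepsilon$ tending to 1, and a horizon of at least $\varepsilon^{-6}$ weeks. For any fixed number of references and any bound on the setups, the ratio to the optimal cost tends to infinity as soon as $m/\log(1/\varepsilon)$ does. For a single reference, we determine the asymptotic cost for every growth rate of $m$. The policy is then asymptotically optimal if and only if $m\sim\kappa^*\log(1/\varepsilon)$, where $\kappa^*$ depends only on the ratio of backorder to holding cost. Solving the two-stage program exactly loses a factor of order $\log(1/\varepsilon)$, while a single scenario loses only a constant factor.

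## 1 INTRODUCTION

A planner who cannot solve a multistage stochastic program often proceeds as follows. She samples some demand scenarios and chooses the production of the current week as if the whole future were to be revealed just afterwards. One week later, she starts again. This method is proposed in (de Saint Germain et al., 2018) for a capacitated line that can produce at most $N$ references per week. That paper proves that the sampled program converges to the two-stage approximation when the number $m$ of scenarios grows. It treats the choice of $m$ as a compromise between accuracy and computation time, and expects the method to gain from more computing power.

The present work asks whether more scenarios really give a better *policy*. We show that, for i.i.d. demand on a heavily loaded line with a long horizon, they eventually give a much worse one. The reason can be seen on one reference and a load $1-\varepsilon$. In a congested scenario, one more unit of stock saves about $\varepsilon^{-2}$. In any other scenario, the clairvoyant recourse stops the line and disposes of that unit at a cost of only about $\varepsilon^{-1}$. A small fraction of congested scenarios is thus enough to keep the line running, and the stock climbs until they become rare in the sample. The number of scenarios therefore sets the safety stock. We compute this safety stock, and we prove that the excess cost persists with several references and bounded setups.

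The method is also known as hindsight optimization (Chong et al., 2000), and it is known to be suboptimal in general. The closest analysis is (Mercier and Van Hentenryck, 2007), which bounds its loss by the sum of an anticipativity error and a sampling error. In our setting, a suitable amount of sampling error cancels the anticipativity error. Without capacity, a closely related single-item look-ahead policy is within a factor 2 of optimal (Truong, 2014). With capacity, that factor is achieved by a different, cost-balancing policy (Levi et al., 2008).

The sample size is known to govern conservatism in predictive control when constraints must hold in every scenario (Schildbach et al., 2014, Micheli and Lygeros, 2022). Here the scenarios enter only through an average cost. Other unexpected effects of the sample size appear in (Besbes and Mouchtaki, 2023, Keehan et al., 2025), where the exact program is the right target and only the estimation is at fault. The optimal single-reference policy and its heavy-traffic cost are classical (Federgruen and Zipkin, 1986, Wein, 1992, Glasserman, 1997). To our knowledge, the heavy-traffic cost of the repeated two-stage policy has not been determined before.

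## 2 PROBLEM FORMULATION AND RESULTS

### 2.1 Model and Method

The line makes $n$ references over $T$ weeks. The production $q_t\in\mathbb R_+^n$ of week $t$ has sum at most 1 and at most $N\ge1$ nonzero entries. It is chosen before the demand $d_t$ is known. The net inventory is $s_t=s_{t-1}+q_t-d_t$, with $s_0=0$, and week $t$ costs
$$\sum_r \big(h^r(s_t^r)^++\gamma(s_t^r)^-\big),\qquad h^r,\gamma>0.$$
We write $J$ for the expected cost per week of a possibly randomized policy, and $\mathrm{OPT}$ for its infimum.

The following assumptions hold throughout.

- The demand is $d_t=(1-\varepsilon)\xi_t$ with $0<\varepsilon\le1/2$. The vectors $\xi_t$ are i.i.d., and their entries are at least $2a>0$. The sum of the entries is at most $A$, with mean 1 and variance $\sigma^2>0$.
- The horizon satisfies $T\ge\varepsilon^{-6}$.
- We let $\varepsilon\to0$, while $n$, $N$, the costs and the law of $\xi_t$ stay fixed.

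The letter $K$ denotes positive constants that do not depend on $\varepsilon$ and may change from line to line.

Suppose that $H$ weeks remain, numbered $1,\dots,H$. The *position* $y$ is the current inventory $s$ plus the production of the first week. Given a demand scenario, let $V(y)$ be the least cost of the $H$ weeks from position $y$ when that scenario is known.

Every week, the method **2SA-$m$** draws $m=m(\varepsilon)$ new independent scenarios. It implements a feasible $q$ minimizing $\bar V(s+q)$, where $\bar V$ is the sample average of $V$. Ties are broken arbitrarily. We allow $m=\infty$, in which case sample averages are expectations. The cost of this policy is denoted by $J_m$. We set
$$\ell=\log\frac1\varepsilon,\qquad \Lambda=\log\min\Big\{\frac m\ell,\frac1\varepsilon\Big\},\qquad b=\frac{\sigma^2}2 .$$

### 2.2 Results

For one reference, write $c(x)=hx^++\gamma x^-$ and $C(z)=\mathbb E\,c(z-bE)$, where $E$ is exponential with mean 1. For $z\ge0$,
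$$C(z)=h(z-b)+(h+\gamma)\,b\,e^{-z/b}.$$
The unique minimizer of $C$ on $\mathbb R$ is $z^*=b\log(1+\gamma/h)$, and $C(z^*)=hz^*$.

Let $B$ be a Brownian motion started at 0, with drift $-1$ and variance $\sigma^2$. For $z>0$, define
$$F(z)=\mathbb P\Big(\int_0^t\big(\gamma\mathbf 1_{B_s>z}-h\mathbf 1_{B_s\le z}\big)\,ds\le0\ \text{ for all }t\ge0\Big).$$
Set $z_0=0$ and $z_\kappa=\inf\{z>0:F(z)\ge e^{-1/\kappa}\}$ for $\kappa>0$. Finally, let
$$\theta=\frac{1+\sqrt{1+h/\gamma}}{\sigma^2},\qquad \kappa^*=-\frac1{\log F(z^*)}.$$

**Theorem 1.** *Let $n=1$. Then $\varepsilon\,\mathrm{OPT}\to hz^*$, and the following properties hold.*

(i) *If $m/\ell\to\kappa\in[0,\infty)$, then $\varepsilon J_m\to C(z_\kappa)$.*

(ii) *If $m/\ell\to\infty$, then $\varepsilon J_m\sim h\Lambda/\theta$.*

(iii) *We have $J_m/\mathrm{OPT}\to1$ if and only if $m/\ell\to\kappa^*$.*

*The constant $\kappa^*$ depends only on $\gamma/h$. It is at least $\gamma/h$, and $\kappa^*\sim\gamma/h$ as $\gamma/h\to\infty$.*

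**Theorem 2.** *For every $n$ and $N$, there is a constant $K$ such that $\mathrm{OPT}\le K/\varepsilon$ and such that, if $m/\ell\to\infty$, then $J_m\ge\Lambda/(K\varepsilon)$ for small $\varepsilon$. In particular, $J_m/\mathrm{OPT}\to\infty$.*

One might hope to repair the method with more stages. The *$k$-stage approximation* keeps the productions of the first $k-1$ weeks nonanticipative and lets the later ones depend on the whole scenario.

**Proposition 3.** *Let $n=1$ and $2\le k=o(\varepsilon^{-2})$. The policy that solves the $k$-stage approximation exactly every week satisfies*
$$\varepsilon J\ge(1-o(1))\,h\Lambda_k/\theta,\qquad\text{where }\ \Lambda_k=\log\min\{1/(k\varepsilon^2),\,1/\varepsilon\}\to\infty.$$

### 2.3 Comments

Table 1 summarizes the single-reference case. Its first line is the method that replaces the demand by its mean, which is treated in Section 4.3.

*Table 1: Asymptotic costs for one reference.*

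| Method | Equivalent of $\varepsilon J$ |
|---|---|
| Deterministic approximation | $\gamma b$ |
| $m=o(\ell)$, for instance $m=1$ | $\gamma b$ |
| $m\sim\kappa^*\ell$ | $hb\log(1+\gamma/h)$, which is optimal |
| $m\sim\varepsilon^{-\alpha}$ with $0<\alpha\le1$ | $\alpha h\ell/\theta$ |
| $m\ge1/\varepsilon$, including $m=\infty$ | $h\ell/\theta$ |

These results are asymptotic. They do not contradict the experiments of (de Saint Germain et al., 2018), which use $m=20$ and 13 weeks. We have not tried to optimize the exponent in $T\ge\varepsilon^{-6}$.

## 3 FROM IDLE CAPACITY TO INVENTORY COSTS

This section shows that the cost of a policy is determined by the inventory levels at which it leaves capacity unused. We use the standard comparison of generators with a diffusion; see for instance (Braverman and Dai, 2017).

Let $u_t=1-\sum_rq_t^r$ be the idle capacity and let $x_t=\varepsilon\sum_rs_{t-1}^r$. Let $v_t=\mathbb E[u_t\mid\text{past}]/\varepsilon$, where the past does not include the scenarios drawn in week $t$. Put $T'=T-\lceil\varepsilon^{-3}\rceil$ and
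$$\langle Y\rangle=\frac1{T'}\sum_{t=1}^{T'}\mathbb E\,Y_t .$$
A policy *works below $z$* if $v_t\to0$ on $\{x_t\le z\}$. It *rests above $z$* if $v_t\to\infty$ on $\{x_t\ge z\}$. Both limits are required to be uniform over $t\le T'$ and over the past.

**Lemma 4.** *Let $n=1$ in* (i)–(iii).

(i) *Every policy satisfies $\varepsilon J\ge C(z^*)-o(1)$.*

(ii) *Fix $z\ge0$. If the policy works below $z-\delta$ and rests above $z+\delta$ for every $\delta>0$, then $\varepsilon J\to C(z)$.*

(iii) *Let $z\to\infty$ with $z=O(\ell)$. If the policy works below $(1-\delta)z$ and rests above $(1+\delta)z$ for every $\delta\in(0,1)$, then $\varepsilon J\sim hz$.*

(iv) *Let $n$ be arbitrary, let $z\to\infty$ with $z=O(\ell)$, and fix $\delta\in(0,1)$. Every policy satisfies $\langle\mathbf 1_{x\le(1-\delta)z}\rangle\le\langle v\mathbf 1_{x\le z}\rangle+o(1)$.*

*Proof.* Given the past, the increment $x_{t+1}-x_t$ is at most $\varepsilon A$ in absolute value. Its mean is $\varepsilon^2(1-v_t)$ and its second moment is $\varepsilon^2(\sigma^2+O(\varepsilon(1+v_t)))$.

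For a function $g$, let $f(x)=\int_0^xg$ and $\mathcal D_t=\varepsilon^{-2}\mathbb E[f(x_{t+1})-f(x_t)\mid\text{past}]$. The sum telescopes:
$$\langle\mathcal D\rangle=\frac{\mathbb Ef(x_{T'+1})}{\varepsilon^2T'}.\tag{1}$$
If $g$ is $L$-Lipschitz, Taylor's formula gives
$$|\mathcal D-(1-v)g(x)|\le A^2L/2.\tag{2}$$
If $g'$ is bounded and Lipschitz, it gives
$$\mathcal D=g(x)+bg'(x)-v\,\big(g(x)+O(\varepsilon)\big)+O(\varepsilon).\tag{3}$$

Let $n=1$. From $s_t^2-s_{t-1}^2\le2A|s_t|$ we get $s_t^2\le2A\sum_{i\le t}|s_i|$, and hence
$$\mathbb E|s_{T'}|\le K\sqrt{T'/\varepsilon}\,\big(1+\langle|x|\rangle\big).$$
Since $T\ge\varepsilon^{-6}$, this has two consequences. First, by (1),
$$f(x)\ge-K|x|\ \text{ for all }x\quad\Longrightarrow\quad\langle\mathcal D\rangle\ge-o(1)\big(1+\langle|x|\rangle\big).\tag{4}$$
Second, the weeks from $T'$ on cost $O(\varepsilon^{-3}(\mathbb E|s_{T'}|+\varepsilon^{-3}))$ in total, so that
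$$\varepsilon J=(1+o(1))\langle c(x)\rangle+o(1).$$

For an $L$-Lipschitz function $\varphi$, set $\Phi(x)=\mathbb E\varphi(x-bE)$. Then $\Phi$ is $L$-Lipschitz and $\Phi+b\Phi'=\varphi$. In particular, $\Phi'$ is bounded and Lipschitz.

(i) Take $\varphi=\min\{c,R\}$ and $g=\Phi-\inf\Phi+\delta$, with $R,\delta>0$. The function $g$ is bounded and at least $\delta$. By (3) and (4),
$$\langle c(x)\rangle\ge\inf\Phi-\delta-o(1)\big(1+\langle|x|\rangle\big).$$
As $R\to\infty$, the function $\Phi$ increases to $C$, uniformly on compact sets. For fixed $R$, it tends to $R$ at $\pm\infty$. Hence $\inf\Phi\to C(z^*)$. We conclude by using $|x|\le Kc(x)$.

(ii) Let $\varphi$ be $L$-Lipschitz and bounded above. Let $\psi$ be a smooth convex function that vanishes on $(-\infty,z+\delta]$ and has slope 1 on $[z+2\delta,\infty)$. Take
$$g=\Phi-\Phi(z)+3L\delta+2L\psi.$$
On $[z-\delta,\infty)$, the function $g$ is bounded below by a positive multiple of $1+|x|$. By (3),
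$$\mathcal D=\varphi(x)-\Phi(z)+3L\delta+2L(\psi+b\psi')(x)-v\big(g(x)+O(\varepsilon)\big)+O(\varepsilon).$$
Consider the two terms involving $\psi$ and $v$.

- For $x\le z-\delta$, the first vanishes and the second is $o(1)(1+|x|)$.
- For $|x-z|\le\delta$, the first vanishes and the second is nonpositive.
- For $x\ge z+\delta$, their sum is nonpositive, because $v\to\infty$.

The function $g$ is bounded above on $\mathbb R_-$ and bounded below on $\mathbb R_+$, so (4) applies. It yields
$$\langle\varphi(x)\rangle\ge\Phi(z)-3L\delta-o(1)\big(1+\langle|x|\rangle\big).$$
The choice $\varphi=-c$ shows that $\langle|x|\rangle$ is bounded and that $\limsup\langle c(x)\rangle\le C(z)$. The choice $\varphi=\min\{c,R\}$, with $R\to\infty$, gives the matching lower bound.

(iii) Take $g(x)=x-(1-\delta)z$. Distinguishing the three ranges of $x$ in (2) gives $\mathcal D\le-|g(x)|/2+3\delta z+K$. Since $f\ge-z^2/2$, equation (1) gives $\langle|x-z|\rangle\le7\delta z+K$. As $\delta$ is arbitrary, $\langle c(x)\rangle\sim hz$.

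(iv) Take $g$ equal to 1 on $(-\infty,(1-\delta)z]$, equal to 0 on $[z,\infty)$, and affine in between. Since $f\le z$, equations (1) and (2) give $\langle(1-v)g(x)\rangle\le o(1)$. ∎

## 4 FOCUS ON THE SINGLE-REFERENCE VERSION

Only the weeks $t\le T'$ matter in Lemma 4. From now on we therefore assume $H\ge\varepsilon^{-3}/2$, and all estimates are uniform in such $H$. Given a scenario, let
$$X_i=1+\sum_{j\le i}\Big(\sum_rd_j^r-1\Big).$$
This is the demand of the first $i$ weeks minus the capacity of weeks $2,\dots,i$.

### 4.1 The Value of One More Unit

The first lemma holds for any number of references. We write $e_r$ for the $r$th unit vector.

**Lemma 5.** *For $w\ge0$, we have $V(y+we_r)-V(y)\le h^rw\,(y^r+w)^+/a$.*

*Proof.* Take an optimal plan for $y$. Cancel the first $w$ units of $r$ that it produces after week 1, or all of them if there are fewer. Starting from $y+we_r$, the inventory of $r$ exceeds the original one by at most $w$. If it exceeds it at all in week $i$, then nothing of $r$ has been produced since week 1, so it is at most $y^r+w-ai$. This is positive for at most $(y^r+w)^+/a$ weeks. In the other weeks the cost does not increase. ∎

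In the rest of this section, $n=1$. A plan from position $y$ is described by a *path* $P$ with $P_1=y$ and $0\le P_i-P_{i+1}\le1$, the inventory of week $i$ being $P_i-X_i$. The pointwise maximum and minimum of two paths are paths. The function $V$ is the value of a linear program and is convex. Define
$$\Gamma_i(y)=\sum_{j\le i}\big(\gamma\mathbf 1_{X_j>y}-h\mathbf 1_{X_j\le y}\big),\qquad G(y)=\max\{\Gamma_i(y):1\le i\le H,\ X_i>y\},$$
with $\max\varnothing=-\infty$. Both are nonincreasing in $y$. If $c'$ is the right derivative of $c$, then $\Gamma_i(y)=-\sum_{j\le i}c'(y-X_j)$. Going back from $i$ to the last week with $X_j>y$, if there is one, we also get
$$\Gamma_i(y)\le\max\{-hi,\,G(y)\}.\tag{5}$$

**Lemma 6.** *Let $y<y'\le y+H$.*

(i) *We have $V(y')-V(y)\ge\int_0^{y'-y}\min\{hw,-G(y)\}\,dw$.*

(ii) *If $G(y')>0$, then $V(y')-V(y)\le-(y'-y)\,G(y')$.*

*Proof.* (i) Let $P$ be optimal for $y'$ and compare it with the path $\min\{P,y\}$. For $w\in(y,y')$, the weeks with $P_i>w$ form an interval $\{1,\dots,i(w)\}$, with $i(w)\ge y'-w$. Hence
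$$V(y')-V(y)\ge-\int_y^{y'}\Gamma_{i(w)}(w)\,dw,$$
and (5) gives the claim.

(ii) Let $i$ attain $G(y')$. By (5), we have $\Gamma_j(y')\le\Gamma_i(y')$ for $0\le j\le i$. Let $P$ be optimal for $y$, and let $Q_j=y'-(j-i)^+$. Replacing $P$ by $\max\{P,Q\}$ changes the cost by
$$\int_{-\infty}^{y'}\ \sum_{j:\,P_j\le w<Q_j}c'(w-X_j)\,dw.$$
For $j>i$ we have $X_j\ge X_i-(j-i)>Q_j$, so these terms are negative. The indices $j\le i$ in the sum form a final segment of $\{1,\dots,i\}$, and $c'(w-X_j)\le c'(y'-X_j)$. Their contribution is therefore nonpositive. For $w\ge y$ the segment is all of $\{1,\dots,i\}$, and the contribution is at most $-G(y')$. ∎

### 4.2 The Law of the Gain

**Lemma 7.** *The function $F$ is continuous and strictly increasing on $(0,\infty)$, and $0<1-F(z)\le e^{-z/b}$.*

*Proof.* Write $\Gamma^B_t(z)$ for the integral in the definition of $F$. The hitting time $\tau_z$ of $z$ by $B$ is finite with probability $e^{-z/b}$, and it has density
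$$\frac{z}{\sigma\sqrt{2\pi t^3}}\;e^{-(z+t)^2/(2\sigma^2t)},\qquad t>0 .$$
By the strong Markov property,
$$1-F(z)=\mathbb P(h\tau_z<M),\tag{6}$$
where $M$ is an independent copy of $\sup_t\Gamma_t^B(0)$. This gives the two bounds, and continuity follows from Scheffé's lemma. Moreover, $\tau_{z+\delta}$ is distributed as the sum of independent copies of $\tau_z$ and $\tau_\delta$. Hence $1-F(z+\delta)\le e^{-\delta/b}(1-F(z))$. ∎

**Lemma 8.** *The gain $G$ satisfies the following estimates.*

(i) *For every $\theta'<\theta$ there is $\lambda>0$ such that, for small $\varepsilon$, all $z\ge0$ and all real $w$,*
$$\mathbb P\big(G(z/\varepsilon)\ge w\varepsilon^{-2}\big)\le2e^{-\theta'z-\lambda w}.$$

(ii) *If $z\to\infty$ with $z=O(\ell)$, then $\mathbb P(G(z/\varepsilon)\ge\varepsilon^{-2})\ge e^{-(\theta+o(1))z}$.*

(iii) *For fixed $z>0$,*
$$\liminf_{\varepsilon\to0}\mathbb P\big(G(z/\varepsilon)<0\big)\ge F(z),\qquad \sup_{\eta>0}\ \liminf_{\varepsilon\to0}\mathbb P\big(G(z/\varepsilon)\ge\eta\varepsilon^{-2}\big)\ge1-F(z).$$

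*Proof.* (i) Let $\varrho(\beta)=b\beta^2-\beta$. For fixed $\beta$,
$$\log\mathbb E\,e^{\varepsilon\beta(d_1-1)}=\varepsilon^2\big(\varrho(\beta)+o(1)\big).$$
We have $\varrho(1/\sigma^2)=-1/(2\sigma^2)$ and $\varrho(\theta)=h/(2\sigma^2\gamma)$. We may assume $2/\sigma^2<\theta'<\theta$, and we choose $\lambda$ with $\varrho(\theta')/h<\lambda<1/(2\sigma^2\gamma)$. Put
$$Z_i=\min\big\{e^{\theta'(\varepsilon X_i-z)},\,e^{(\varepsilon X_i-z)/\sigma^2}\big\}\;e^{\lambda\varepsilon^2\Gamma_{i-1}(z/\varepsilon)}.$$
The minimum is its first term when $\varepsilon X_i\le z$, and its second term otherwise. Bounding the minimum in $Z_{i+1}$ by that same term shows that $Z$ is a supermartingale for small $\varepsilon$.

We have $Z_1\le e^{\theta'(\varepsilon A-z)}$. If $G(z/\varepsilon)\ge w\varepsilon^{-2}$, then $Z_i\ge e^{\lambda w-\lambda\gamma\varepsilon^2}$ for some $i$. The maximal inequality for nonnegative supermartingales gives the claim.

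(ii) By Donsker's theorem, $t\mapsto\varepsilon X_{\lceil t/\varepsilon^2\rceil}$ converges in law to $B$ on compact intervals. Let $\nu=\sqrt{1+h/\gamma}$, and cut time into blocks of $\lceil L/\varepsilon^2\rceil$ weeks. A block is *rising* if $\varepsilon X$ increases by at least $\nu L$ over it. It is *level* if $\varepsilon X$ ends at least as high as it started and never falls more than $R$ below its starting value.

Given $\zeta>0$, choose $L$ and then $R$ large. By the Gaussian tail estimate, for small $\varepsilon$ these two events have probabilities at least
$$e^{-L((1+\nu)^2+\zeta)/(2\sigma^2)}\qquad\text{and}\qquad e^{-L(1+\zeta)/(2\sigma^2)}.$$
Require $n_1=\lceil(z+R)/(\nu L)\rceil$ rising blocks, followed by $n_2=\lceil(hn_1+1/L)/\gamma\rceil$ level blocks. They fit within $H$ weeks. Throughout the level blocks we have $\varepsilon X>z$, so
$$G(z/\varepsilon)\ge(\gamma n_2-hn_1)L\varepsilon^{-2}\ge\varepsilon^{-2}.$$
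The blocks are independent, and $((1+\nu)^2+h/\gamma)/(2\sigma^2\nu)=\theta$. The required event thus has probability at least $e^{-(\theta+O(\zeta))z-O(1)}$.

(iii) By Skorokhod's representation, we may assume that the convergence to $B$ is almost surely uniform on $[0,L]$.

For the first inequality, let $0<z'<z''<z$, and consider the event defining $F(z')$. For small $\varepsilon$ and all $i\le L/\varepsilon^2$, we have $\varepsilon^2\Gamma_i(z/\varepsilon)\le\Gamma^B_{i\varepsilon^2}(z'')$. If moreover $\varepsilon X_i>z$, then $B_{i\varepsilon^2}>z''$. In that case $B$ has already spent positive time in $(z',z'']$, so
$$\Gamma^B_{i\varepsilon^2}(z'')<\Gamma^B_{i\varepsilon^2}(z')\le0.$$
It remains to handle $i>L/\varepsilon^2$. The sequence $\exp(\varepsilon X_i/\sigma^2+i\varepsilon^2/(4\sigma^2))$ is a supermartingale for small $\varepsilon$. Hence the probability that $X_i>0$ for some such $i$ is at most $2e^{-L/(4\sigma^2)}$. Now let $L\to\infty$ and $z'\to z$.

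For the second inequality, let $z'>z$. For small $\varepsilon$ and all $i\le L/\varepsilon^2$, we have $\varepsilon^2\Gamma_i(z/\varepsilon)\ge\Gamma^B_{i\varepsilon^2}(z')$. On the event $\sup_{t\le L}\Gamma^B_t(z')>2\eta$, inequality (5) then gives $G(z/\varepsilon)\ge\eta\varepsilon^{-2}$ for small $\varepsilon$. Let $L\to\infty$, $\eta\to0$ and $z'\to z$. ∎

### 4.3 The Cost of the Method

The method minimizes the convex function $\bar V$ on $[s,s+1]$. This gives two rules.

- **(W)** If $\bar V(y)<\bar V(y-1)$, then $u=0$ whenever $s\le y-2$.
- **(R)** If $\bar V(y')>\bar V(y)$ for some $y<y'$, then $u=1$ whenever $s\ge y'$.

By Lemma 6(i), the hypothesis of (R) holds with $y'=y+1$ if $G(y)<0$ in every sampled scenario. We also use Chernoff's bound: an event of probability $p$ occurs in a fraction at least $p/2$ of the sample, except with probability at most $e^{-mp/8}$.

*Proof of Theorem 1.* The policy that brings the position as close as possible to $z^*/\varepsilon$ satisfies the hypothesis of Lemma 4(ii) with $z=z^*$. Together with Lemma 4(i), this gives $\varepsilon\,\mathrm{OPT}\to hz^*$.

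(i) We check the hypothesis of Lemma 4(ii) with $z=z_\kappa$. It is enough to consider small $\delta$.

Let $z'=z+\delta/2$. By Lemma 7, we have $-\kappa\log F(z')<1$. By Lemma 8(iii), all sampled scenarios satisfy $G(z'/\varepsilon)<0$ with probability at least
$$(F(z')-o(1))^m=\varepsilon^{-\kappa\log F(z')+o(1)}.$$
This is much larger than $\varepsilon$. By (R), the method rests above $z+\delta$.

Suppose that $z=0$. Since $X_1>0$, we always have $G(0)\ge\gamma$. By Lemma 6(ii) and (W), the method works below $-\delta$.

Suppose that $z>0$, and let $y=(z-\delta/2)/\varepsilon$. We have $F(z-\delta/2)<e^{-1/\kappa}$. By Lemma 8(iii), there are $\eta>0$ and $p>1-e^{-1/\kappa}$ such that $\mathbb P(G(y)\ge\eta\varepsilon^{-2})\ge p$ for small $\varepsilon$. Some sampled scenario has this property, except with probability at most $(1-p)^m=o(\varepsilon)$. When one does, Lemmas 5 and 6(ii) give
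$$m\big(\bar V(y)-\bar V(y-1)\big)\le-\eta\varepsilon^{-2}+Km/\varepsilon<0,$$
because $m=O(\ell)$. By (W), the method works below $z-\delta$.

(ii) We check the hypothesis of Lemma 4(iii) with $z=\Lambda/\theta$.

Let $y=(1-\delta)z/\varepsilon+2$. By Lemma 8(ii),
$$p:=\mathbb P\big(G(y)\ge\varepsilon^{-2}\big)\ge e^{-(1-\delta/2)\Lambda}.$$
Thus $mp/\ell\to\infty$ and $p\ge\varepsilon^{1-\delta/2}$. By Chernoff's bound and Lemmas 5 and 6(ii), with probability $1-o(\varepsilon)$,
$$\bar V(y)-\bar V(y-1)\le-p\,\varepsilon^{-2}/2+K\ell/\varepsilon<0.$$
Hence the method works below $(1-\delta)z$.

Now let $y=(1+\delta/2)z/\varepsilon$. Lemma 8(i), with $\theta'$ close to $\theta$, gives
$$\mathbb P\big(G(y)\ge w\varepsilon^{-2}\big)\le2e^{-(1+\delta/4)\Lambda-\lambda w}.\tag{7}$$

If $m\le\ell/\varepsilon$, then $e^\Lambda=m/\ell$, so $\mathbb P(G(y)\ge0)=o(\ell/m)$. All sampled scenarios then satisfy $G(y)<0$ with probability $e^{-o(\ell)}$, which is much larger than $\varepsilon$.

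If $m>\ell/\varepsilon$, then $\Lambda=\ell$. Lemma 6(i) gives
$$\varepsilon^2\big(V(y+1/\varepsilon)-V(y)\big)\ge\frac h2-Z,\qquad\text{where }Z=\frac h2\,\mathbf 1_{G(y)>-h/\varepsilon}+\varepsilon\,G(y)^+.$$
By (7), we have $\mathbb EZ=O(\varepsilon^{\delta/4})$. Markov's inequality shows that $\bar V(y+1/\varepsilon)>\bar V(y)$ with probability $1-o(1)$.

In both cases, (R) shows that the method rests above $(1+\delta)z$.

(iii) By Lemma 7, we have $z_\kappa=z^*$ if and only if $\kappa=\kappa^*$. The claim follows from (i) and (ii), applied to subsequences along which $m/\ell$ converges in $[0,\infty]$.

It remains to study $\kappa^*$. By Brownian scaling, $F(z^*)$ depends only on $\gamma/h$. Lemma 7 gives $F(z^*)\ge\gamma/(h+\gamma)$, hence $\kappa^*\ge\gamma/h$.

In (6), we have $M/h\ge(\gamma/h)Y-1$, where $Y$ is the time that the independent copy of $B$ spends above 0 during $[0,1]$. This time is almost surely positive. Conditionally on being finite, $\tau_{z^*}$ has mean $z^*=o(\gamma/h)$ as $\gamma/h\to\infty$. Therefore $1-F(z^*)\sim e^{-z^*/b}\sim h/\gamma$, and $\kappa^*\sim\gamma/h$. ∎

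*Remark.* When the demand is replaced by its mean, $V$ vanishes exactly at $y=1-\varepsilon$. The deterministic approximation therefore satisfies the hypothesis of Lemma 4(ii) with $z=0$. Its cost satisfies $\varepsilon J\to C(0)=\gamma b$.

### 4.4 More Stages

*Proof of Proposition 3.* Let $V_k(y)$ be the value of the $k$-stage program from position $y$. It is convex in $y$. Let $W=\mathbb EV$ for a horizon of $H-k+2$ weeks. By Lemmas 5 and 6(ii),
$$W(y+1)-W(y)\le K(y+1)^+-\varepsilon^{-2}\,\mathbb P\big(G(y+1)\ge\varepsilon^{-2}\big).$$

Set $z=(1-\delta)\Lambda_k/\theta$ and $y=z/\varepsilon+1$. Take any solution from position $y$. Its position in week $k-1$ is independent of the demands from that week on, and it is at most
$$Y=y+\sum_{i\le k-2}(1-d_i).$$
From position $y+1$, use the same productions up to week $k-1$ and optimize afterwards. Since $W$ is convex,
$$V_k(y+1)-V_k(y)\le hk+\mathbb E\big[W(Y+1)-W(Y)\big].$$

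As $k=o(\varepsilon^{-2})$, the variable $\varepsilon(Y-y)$ tends to 0 in $L^2$. In particular, $Y+1\le(z+1)/\varepsilon$ with probability at least $1/2$. By Lemma 8(ii),
$$V_k(y+1)-V_k(y)\le hk+Kz/\varepsilon-\tfrac12\,\varepsilon^{-2}e^{-(1-\delta/2)\Lambda_k}.$$
The first two terms are $O(\Lambda_k\varepsilon^{-2}e^{-\Lambda_k})$, so the right-hand side is negative for small $\varepsilon$. The policy thus works below $z$. Lemma 4(iv) gives $\varepsilon J\ge(1-o(1))\,h(1-\delta)z$, and $\delta$ is arbitrary. ∎

## 5 SEVERAL REFERENCES AND BOUNDED SETUPS

With several references, $V$ need not be convex. Moreover, a small surplus of one reference cannot always be converted into another, since this may require a setup. We get around this by moving whole units.

### 5.1 Moving Units between References

Fix $L=\max\{n,\lceil2/a\rceil\}$, and cut the weeks $2,\dots,H$ into consecutive *windows* of $L$ weeks. The fewer than $L$ remaining weeks change the cost comparisons below by $O(1)$ only. The inventory at the *start* of a window is the one at the end of the preceding week.

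A window is *busy* for $r$ if the plan produces at least one unit of $r$ in it. The demand of $r$ over a window is at least 2. In a window that is not busy for $r$, the inventory of $r$ therefore never rises by more than 1, and it ends at least 1 lower than it started.

In the next two lemmas, $0\le w'\le w\le1$, and $w=1$ if $N=1$.

**Lemma 9.** *A window that is busy for $\rho$ can be replanned so that it produces $w$ less of $\rho$ and $w'$ more of $r$, all other totals being unchanged. The case $r=\rho$ is allowed. Inside the window, each inventory changes by at most $L$.*

*Proof.* For $N=1$, totals $(Q^r)_r$ can be produced in a window if and only if $\sum_r\lceil Q^r\rceil\le L$. The change preserves this condition.

For $N\ge2$, it is enough to show that at most $L$ positive amounts of total at most $L$ fit in $L$ weeks, with two references per week. This is the alias construction of (Walker, 1977), and it goes by induction on $L$. If all amounts are at most 1, give each its own week. Otherwise, some amount exceeds 1. If there are fewer than $L$ amounts, fill one week with it. If there are exactly $L$, another amount is less than 1: put that one in a week, and fill the week up with the large one. ∎

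We call this operation a *transfer*. It changes the cost of the window by $O(1)$, whatever the inventory levels.

**Lemma 10.** *If $y^\rho\le-3$, then $V(y+we_\rho-w'e_r)\le V(y)+K$.*

*Proof.* Use an optimal plan for $y$ from the new position, and make a transfer in the first window that is busy for $\rho$, if there is one. After that window, the inventories agree with the original ones. Before it, the original inventory of $\rho$ is at most $-2$. The weekly cost therefore changes by at most $-\gamma w+\gamma w'\le0$. ∎

**Lemma 11.** *There are constants $K_1>1$ and $K_2$ with the following property. Let $I$ be an integer and let $4n(L+1)\le\Delta\le I$, with $K_1I+L\le H$. Suppose that $y^r\le I$ and that*
$$X_i\ge\Delta+\sum_{r'}y^{r'}\qquad\text{for all }i\in[I,K_1I].$$
*Then $V(y+ue_r)\le V(y)-uI+K_2I/\Delta$ for every $u\in[0,1]$.*

*Proof.* Let $s_i$ be the inventories of an optimal plan for $y$. For $i\in[I,K_1I]$ their sum is at most $-\Delta$, so the smallest one is at most $-\Delta/n$.

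We modify this plan, starting from $y+ue_r$. Outside the replanned windows and until the final transfer, the new inventories will be
$$s_i+e_\rho-(1-u)e_r,$$
where $\rho$ is a reference called the *holder*. Initially $\rho=r$. All inventories mentioned below are those of the original plan.

Go through the windows whose start lies in $[I,K_1I]$. Suppose that a window is busy for $\rho$ and that $s^\rho>-\Delta/(2n)$ at its start. Then transfer one unit from $\rho$ to the reference with the smallest inventory at that start, which becomes the holder.

After these windows, wait for the first window that is busy for the holder, if there is one. Make there a final transfer with $w=1$ and $w'=1-u$, in favor of $r$. From then on, the inventories are $s_i$.

At the start of the first window considered, $s^r\le2I+L$. This inventory falls by at least 1 per window until either a transfer occurs or it is at most $-\Delta/(2n)$. One of these two events therefore happens by some week $i_0\le K_3I$, where $K_3$ depends only on $L$. We will take $K_1>K_3$.

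From week $i_0$ on, the inventory of the holder at the start of each window is at most $-\Delta/(2n)+L$. This follows by induction, since there are three possibilities for a window:

- the inventory starts at or below $-\Delta/(2n)$, and it rises by at most $L$;
- the window is not busy for the holder, and the inventory falls;
- a transfer installs a new holder, whose inventory starts at or below $-\Delta/n$.

Until the final transfer, the inventory of the holder is thus at most $-\Delta/(2n)+2L\le-1$ in every week outside the replanned windows.

We can now compare the costs outside the replanned windows. Before $i_0$, the weekly cost rises by at most $h^ru$. From $i_0$ until the final transfer, it changes by at most $-\gamma+\gamma(1-u)=-\gamma u$.

A new holder needs at least $\Delta/(2n)$ weeks to rise from $-\Delta/n$ to $-\Delta/(2n)$. There are therefore at most $2+2nK_1I/\Delta$ transfers. The total change in cost is at most
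$$uI\big(h^rK_3-\gamma(K_1-K_3)\big)+O(K_1I/\Delta).$$
It remains to choose $K_1$ so that the coefficient of $uI$ is at most $-1$ for every $r$. ∎

### 5.2 The Lower Bound

*Proof of Theorem 2.* We first bound $\mathrm{OPT}$. Consider the rule that produces one unit of a reference with the smallest inventory if that inventory is at most $-1$, and produces nothing otherwise. All inventories stay nonpositive. If $S_t$ is their sum, week $t$ costs $\gamma|S_t|$, and the line idles only when $S_{t-1}>-n$. Hence
$$\mathbb E\big[S_t^2-S_{t-1}^2\big]\le-2\varepsilon\,\mathbb E|S_{t-1}|+2n+A^2.$$
Summing over $t$ and using $|S_T|\le AT$ gives $\mathrm{OPT}\le K/\varepsilon$.

We turn to the method. For a large $z=O(\ell)$, set $\Delta=z/\varepsilon$ and $I=\lceil2z/\varepsilon^2\rceil$. Call a scenario *congested* if $X_i\ge3z/\varepsilon$ for all $i\in[I,K_1I]$.

Cut time into blocks of $\lceil\varepsilon^{-2}\rceil$ weeks. By Donsker's theorem, with probability bounded away from zero, $\varepsilon X$ rises by at least 4 over a block without falling more than 1 below its starting value. If this happens in all the $O(z)$ blocks that meet $[1,K_1I]$, the scenario is congested. A scenario is therefore congested with probability $p\ge e^{-K_4z}$, for some constant $K_4$.

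We choose $z=\Lambda/(2K_4)$. Then $z\to\infty$, $p\ge\sqrt\varepsilon$ and $mp/\ell\to\infty$. With probability $1-o(\varepsilon)$, a fraction at least $p/2$ of the sample is congested.

Assume that the sample has this property and that the current inventory satisfies
$$\sum_rs^r\le z/\varepsilon,\qquad\|s\|_1\le z/\varepsilon^2.\tag{8}$$
We claim that no production $q$ with idle capacity $u\ge\varepsilon/4$ is optimal. Let $y=s+q$. Choose $r$ with $q^r>0$, or any $r$ if $q=0$. In every congested scenario, Lemma 11 gives
$$V(y+ue_r)\le V(y)-uI+K/\varepsilon.$$
We define another feasible position $y'$, according to two cases.

*Case 1: every entry of $y$ exceeds $-4$.* Then $y^r\le z/\varepsilon+1+4n$. Take $y'=y+ue_r$, which is feasible by the choice of $r$. By Lemma 5, we have $V(y')\le V(y)+Kuz/\varepsilon$ in every scenario.

*Case 2: $y^\rho\le-4$ for some $\rho$.* Put $w=q^r+u$, and note that $w=1$ if $N=1$. Replace the lot of $r$ by $w$ units of $\rho$. This respects the capacity and the bound on the setups, and it gives
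$$y'=y+we_\rho-q^re_r=(y+ue_r)+we_\rho-we_r.$$
Lemma 10 applies to both expressions. In every scenario,
$$V(y')\le\min\{V(y),\,V(y+ue_r)\}+K.$$

Recall that $uz/\varepsilon\ge z/4\to\infty$. In both cases, $V(y')-V(y)$ is thus at most $Kuz/\varepsilon$ in every scenario, and at most $-uI/2$ in every congested scenario. Hence
$$\bar V(y')-\bar V(y)\le\frac{uz}\varepsilon\Big(K-\frac p{2\varepsilon}\Big)<0,$$
which proves the claim.

It follows that $v_t\le1/4+o(1)$ whenever $s_{t-1}$ satisfies (8), and $v_t\le1/\varepsilon$ always. Let $\mu=\varepsilon\langle\|s_{t-1}\|_1\rangle$. Lemma 4(iv) with $\delta=1/2$, together with Markov's inequality, gives
$$1-\frac{2\mu}z\ \le\ \langle\mathbf 1_{x\le z/2}\rangle\ \le\ \frac14+\frac1\varepsilon\cdot\frac{\varepsilon\mu}z+o(1).$$
Thus $\mu\ge(1/4-o(1))\,z$. Since $\varepsilon J_m\ge(1-o(1))\min\{\gamma,h^1,\dots,h^n\}\,\mu$, the theorem follows. ∎

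## 6 CONCLUSION

Under the assumptions of Section 2, the repeated two-stage approximation loses an unbounded factor once the number of scenarios outgrows $\log(1/\varepsilon)$, whatever the bound on the setups. For one reference, the sample size selects a base-stock level, and exactly one growth rate selects the optimal level. When backorders are expensive, this rate is about $(\gamma/h)\log(1/\varepsilon)$. The number of scenarios should therefore be tuned on the simulated cost of the policy, since a more accurate sampled program can give a worse one.

For several references we have proved only a lower bound. The exact asymptotic cost depends on how the method spreads its stock among the references. Whether some sample size is still asymptotically optimal in that case remains open.
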